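\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{dsfont}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}

\title{\LARGE \bf
The Saddle Point of the Covert Vehicle Misguidance Game: \\
A Proof for Open-Loop Attacks without Stochastic Calculus
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the zero-sum game of Tanaka, Sawada, Watanabe and Iwamoto, in which an attacker adds a deterministic, integrable drift to a scalar Brownian motion in order to make the terminal state unsafe, while a detector inspects the path under a false alarm constraint.
Their main theorem says that a constant bias and a threshold test on the terminal state form the only saddle point, up to null sets.
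We give a short, self-contained proof of the full theorem.
Uniqueness of the attack follows from tests that read the path at two instants, by differentiating one explicit function of a real variable.
The proof uses no stochastic integral, and it treats attacks of finite and infinite energy alike.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A spoofed navigation signal can lead a vehicle off course so gently that the deviation looks like the work of wind and current. Bhatti and Humphreys \cite{bhatti} demonstrated this at sea.
An attacker of this kind must push hard enough to cause harm, yet every push leaves statistical evidence for a detector.

Tanaka, Sawada, Watanabe and Iwamoto \cite{tanaka} modeled this conflict as a hypothesis testing game in continuous time and determined its unique saddle point for open-loop attacks.
Most of their proof concerns uniqueness.
They obtain the likelihood ratio of a general attack from Girsanov's theorem, and compare it with that of the constant attack by a time change and optional sampling, following \cite{cvitanic,xu}.
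Girsanov-type arguments also underlie later work on stealthy attacks in continuous time \cite{patil,zhou}.

Games of this type have a longer history in statistics and signal processing.
For a convex set of signals in white Gaussian noise, the hardest signal to detect is the one of least energy. Goldenshluger, Juditsky and Nemirovski \cite[Section 2.3.1]{gjn} trace this closest-point principle to Burnashev \cite{burnashev}.
Related ideas appear in robust matched filtering \cite{poor} and in a recent discrete-time game on timing attacks \cite{provan}.
The principle gives the shortest earlier route to the theorem of \cite{tanaka} that we know of: test each attack with its matched filter, and compare energies by the Cauchy--Schwarz inequality.
That route still needs Wiener integrals. It also needs a second argument for attacks of infinite energy, which the game allows.

The purpose of this paper is to prove the theorem without finding the best test against any attack except the constant one. Our contributions are as follows:
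\begin{enumerate}
\item We prove all of \cite[Theorem 1]{tanaka}, for the same scalar model and the same deterministic, integrable attacks. The only fact used about Brownian motion is its definition.
\item We reduce uniqueness of the attack to one derivative. At a saddle point the detector gains nothing by replacing the statistic $x(T)$ with $x(T)+\eta x(t)$. The first-order condition at $\eta=0$ then says that the mean trajectory is a straight line.
\end{enumerate}

The individual devices are classical.
Lemma~\ref{lem:density} is the simplest case of the Cameron--Martin formula \cite{cameron}, and \eqref{eq:np} is the argument of Neyman and Pearson \cite{neyman}.
The chain \eqref{eq:chain} is the usual interchange of saddle points \cite{basar}, and the attacker's inequality \eqref{eq:attacker} is obtained as in \cite{tanaka}.
Perturbing a linear statistic to maximize a signal-to-noise ratio is the standard variational derivation of the matched filter (see, e.g., \cite{zadeh}).
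What we add is the observation that perturbations by a single value $x(t)$ already settle uniqueness in this game.
Each of these steps is proved below.

\subsubsection*{Notation}
We write $\mathcal{N}(m,\sigma^2)$ for the normal law, $\Phi$ for the distribution function of $\mathcal{N}(0,1)$, and $\mathds{1}_A$ for the indicator of $A$.
The path space $C[0,T]$ carries its Borel $\sigma$-field, which is generated by the evaluations $x\mapsto x(t)$.

\section{Problem formulation}
\label{sec:problem}
We recall the game of \cite{tanaka}. Fix $T>0$, $d>0$, $c\in(\frac12,1)$ and $\epsilon\in(0,\frac12)$.
Let $w$ be a standard Brownian motion on $(\Omega,\mathcal{F},\mu)$.

An \emph{attack} is a deterministic Borel function $\theta:[0,T]\to\mathbb{R}$ with $\int_0^T|\theta(t)|dt<\infty$. It produces the trajectory
\begin{equation}
\label{eq:model}
x(t)=m_\theta(t)+w(t), \qquad m_\theta(t):=\int_0^t\theta(s)ds.
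\end{equation}
Let $P_\theta$ be the law of $x$ on $C[0,T]$ under $\mu$, and $\mathbb{E}_\theta$ the corresponding expectation. Nominal operation is the case $\theta=0$.

The attack succeeds if $x(T)>Td$. This has probability $\gamma(\theta)=\Phi(m_\theta(T)/\sqrt{T}-\sqrt{T}d)$.
The attack is \emph{admissible} if $\gamma(\theta)\geq c$, that is, if
\begin{equation}
\label{eq:admissible}
m_\theta(T)\geq T\bar\theta, \qquad \bar\theta:=\frac{\Phi^{-1}(c)}{\sqrt{T}}+d>0.
\end{equation}

A \emph{test} is a Borel map $\phi:C[0,T]\to\{0,1\}$, where $1$ stands for an alarm. Its false alarm rate and detection failure rate are
\begin{equation}
\alpha(\phi):=\mathbb{E}_0[\phi], \qquad \beta(\theta,\phi):=1-\mathbb{E}_\theta[\phi].
\end{equation}
The test is \emph{admissible} if $\alpha(\phi)\leq\epsilon$.

The attacker wants $\beta$ large and the detector wants it small. An admissible pair $(\theta',\phi')$ is a \emph{saddle point} if
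\begin{equation}
\label{eq:saddle}
\beta(\theta,\phi')\leq\beta(\theta',\phi')\leq\beta(\theta',\phi)
\end{equation}
for all admissible $\theta$ and $\phi$.
In that case $\inf_\phi\sup_\theta\beta$ and $\sup_\theta\inf_\phi\beta$, taken over admissible policies, both equal $\beta(\theta',\phi')$, the \emph{value} of the game.
We abbreviate
\begin{equation}
\label{eq:qv}
q:=\Phi^{-1}(1-\epsilon), \qquad v:=\Phi(q-\sqrt{T}\bar\theta).
\end{equation}

\section{Preliminaries}
The proof rests on two computations with normal distributions.

\subsection{Two-point tests}
Let $0<t<T$ and $\eta\in\mathbb{R}$. Under $P_\theta$, the statistic $x(T)+\eta x(t)$ is normal with mean $m_\theta(T)+\eta m_\theta(t)$ and variance
\[
(1+\eta)^2t+(T-t)=T+2\eta t+\eta^2t>0.
\]
Define the \emph{two-point test}
\begin{equation}
\phi_{t,\eta}(x):=\mathds{1}_{\left\{x(T)+\eta x(t)>q\sqrt{T+2\eta t+\eta^2t}\right\}}.
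\end{equation}
Standardizing the statistic shows that $\alpha(\phi_{t,\eta})=\epsilon$ and that, for every attack $\theta$,
\begin{subequations}
\label{eq:two}
\begin{align}
\beta(\theta,\phi_{t,\eta})&=\Phi\big(q-r_{\theta,t}(\eta)\big), \label{eq:two_beta}\\
r_{\theta,t}(\eta)&:=\frac{m_\theta(T)+\eta m_\theta(t)}{\sqrt{T+2\eta t+\eta^2t}}. \label{eq:two_r}
\end{align}
\end{subequations}

\subsection{Likelihood ratio of a constant bias}
\begin{lemma}
\label{lem:density}
Let $\theta^*$ be the constant attack $\bar\theta$, and let $z(x):=\exp\{\bar\theta x(T)-T\bar\theta^2/2\}$. Then $P_{\theta^*}(A)=\mathbb{E}_0[z\mathds{1}_A]$ for every Borel set $A\subseteq C[0,T]$.
\end{lemma}
\begin{proof}
Take $0=t_0<\dots<t_n=T$ and put $\tau_i=t_i-t_{i-1}$.
Under both laws, $x(0)=0$ and the increments $\Delta_i=x(t_i)-x(t_{i-1})$ are independent. They are $\mathcal{N}(\bar\theta\tau_i,\tau_i)$ under $P_{\theta^*}$ and $\mathcal{N}(0,\tau_i)$ under $P_0$. The ratio of their joint densities is
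\[
\prod_{i=1}^n\exp\left\{\bar\theta\Delta_i-\tfrac12\bar\theta^2\tau_i\right\}=z(x).
\]
So the claim holds for events determined by finitely many values of $x$.
These events include the whole space, are closed under finite intersections, and generate the Borel $\sigma$-field. Hence the two measures coincide.
\end{proof}

\section{Main Result}
The following is Theorem 1 of \cite{tanaka}.
\begin{theorem}
\label{thm:main}
In the game of Section~\ref{sec:problem}, the policies
\begin{equation}
\theta^*(t)\equiv\bar\theta, \qquad \phi^*(x)=\mathds{1}_{\{x(T)>\sqrt{T}\Phi^{-1}(1-\epsilon)\}}
\end{equation}
form a saddle point.
Every saddle point $(\theta',\phi')$ satisfies $\theta'=\theta^*$ almost everywhere on $[0,T]$, and $\phi'=\phi^*$ almost surely under both $P_0$ and $P_{\theta^*}=P_{\theta'}$.
The game has the value
\begin{equation}
\label{eq:value}
\beta(\theta^*,\phi^*)=\Phi\big(\Phi^{-1}(1-\epsilon)-\Phi^{-1}(c)-\sqrt{T}d\big),
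\end{equation}
which reduces to $\Phi(-\sqrt{T}d)$ when $c=1-\epsilon$.
\end{theorem}
\begin{remark}
In the notation of \cite{tanaka}, the conclusion on tests reads $\phi'(x)=\phi^*(x)$ $\mu$-almost surely. Here $x$ may be the nominal trajectory or the trajectory under the saddle point attack.
\end{remark}

Subsection~\ref{sec:saddle} shows that $\theta^*$ and $\phi^*$ each guarantee the payoff $v$. Subsection~\ref{sec:unique} deduces uniqueness, and Subsection~\ref{sec:value} evaluates $v$.

\subsection{Saddle point condition}
\label{sec:saddle}
The attack $\theta^*$ is admissible by \eqref{eq:admissible}. The test $\phi^*$ equals $\phi_{t,0}$ for any $t\in(0,T)$, so $\alpha(\phi^*)=\epsilon$.

\subsubsection{Optimality of $\theta^*$}
By \eqref{eq:two} with $\eta=0$ and by \eqref{eq:admissible}, every admissible $\theta$ satisfies
\begin{equation}
\label{eq:attacker}
\beta(\theta,\phi^*)=\Phi\Big(q-\frac{m_\theta(T)}{\sqrt{T}}\Big)\leq v=\beta(\theta^*,\phi^*).
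\end{equation}

\subsubsection{Optimality of $\phi^*$}
Since $\bar\theta>0$, we have $\phi^*=\mathds{1}_{\{z>\lambda\}}$ with $\lambda:=\exp\{\bar\theta q\sqrt{T}-T\bar\theta^2/2\}$.
For any test $\phi$, the difference $\phi^*-\phi$ is nonnegative where $z>\lambda$ and nonpositive elsewhere. Thus $(\phi^*-\phi)(z-\lambda)\geq0$ everywhere.
If $\phi$ is admissible, Lemma~\ref{lem:density} gives
\begin{align}
&\beta(\theta^*,\phi)-v=\mathbb{E}_0[(\phi^*-\phi)z] \nonumber\\
&\quad=\mathbb{E}_0[(\phi^*-\phi)(z-\lambda)]+\lambda\big(\epsilon-\alpha(\phi)\big)\geq0. \label{eq:np}
\end{align}
By \eqref{eq:attacker} and \eqref{eq:np}, $(\theta^*,\phi^*)$ is a saddle point.

\subsection{Uniqueness of the saddle point}
\label{sec:unique}
Let $(\theta',\phi')$ be any saddle point. Using \eqref{eq:np}, then both halves of \eqref{eq:saddle}, and then \eqref{eq:attacker}, we get
\begin{equation}
\label{eq:chain}
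v\leq\beta(\theta^*,\phi')\leq\beta(\theta',\phi')\leq\beta(\theta',\phi^*)\leq v.
\end{equation}
Hence all these numbers equal $v$.

\subsubsection{The test}
For $\phi=\phi'$, both nonnegative terms in \eqref{eq:np} must vanish. So $(\phi^*-\phi')(z-\lambda)=0$ $P_0$-almost surely.
The event $\{z=\lambda\}=\{x(T)=q\sqrt{T}\}$ is $P_0$-null.
Therefore $\phi'=\phi^*$ almost surely under $P_0$, and by Lemma~\ref{lem:density} also under $P_{\theta^*}$.

\subsubsection{The attack}
Fix $t\in(0,T)$ and write $m=m_{\theta'}$ and $r=r_{\theta',t}$.
Every $\phi_{t,\eta}$ is admissible, so $\beta(\theta',\phi_{t,\eta})\geq\beta(\theta',\phi')=v$.
By \eqref{eq:two_beta} and \eqref{eq:admissible},
\begin{equation}
r(\eta)\leq\sqrt{T}\bar\theta\leq r(0) \qquad \text{for all } \eta\in\mathbb{R}.
\end{equation}
Thus $m(T)=T\bar\theta$, and the smooth function $r$ has a maximum at $\eta=0$. Differentiating \eqref{eq:two_r} in $\eta$ gives
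\begin{equation}
\label{eq:derivative}
0=\sqrt{T}\,r'(0)=m(t)-\frac{t}{T}m(T)=m(t)-t\bar\theta.
\end{equation}
So $\int_0^t\theta'(s)ds=t\bar\theta$ for every $t\in(0,T)$.
An integrable function is determined almost everywhere by its indefinite integral. Hence $\theta'=\bar\theta$ almost everywhere, and $P_{\theta'}=P_{\theta^*}$.

\subsection{Value of the game}
\label{sec:value}
The value is $v$ by \eqref{eq:attacker}. Inserting $\sqrt{T}\bar\theta=\Phi^{-1}(c)+\sqrt{T}d$ into \eqref{eq:qv} gives \eqref{eq:value}, and the two quantiles cancel when $c=1-\epsilon$. This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}
Nothing in this section is needed for the proof above.

\subsection{Comparison with earlier arguments}
Our verification of the saddle point condition is the classical one, written out in full. The simplification lies in the uniqueness of the attack.

For that step, \cite{tanaka} applies Girsanov's theorem and the Neyman--Pearson lemma to a general attack. It then compares two exponential martingales by means of the Cauchy--Schwarz inequality, a time-changed Brownian motion, optional sampling and Jensen's inequality.

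The least-energy route \cite{burnashev,gjn} is shorter. For an admissible $\theta\in L^2[0,T]$, the test of level $\epsilon$ based on $\int_0^T\theta(t)dx(t)$ fails with probability $\Phi(q-\|\theta\|_2)$. Moreover, $\|\theta\|_2>\sqrt{T}\bar\theta$ unless $\theta=\theta^*$ almost everywhere. To obtain Theorem~\ref{thm:main} in this way, one needs three things:
\begin{enumerate}
\item the Wiener integral as a measurable function of the path, with its law under both $P_0$ and $P_\theta$;
\item the Cauchy--Schwarz inequality with its equality case;
\item a singularity theorem or an approximation argument for $\theta\notin L^2[0,T]$.
\end{enumerate}
Formula \eqref{eq:two} and the derivative \eqref{eq:derivative} replace all three.
A competing attack enters them only through the two numbers $m_\theta(t)$ and $m_\theta(T)$, so its energy never appears.
The same lines show how little the detector needs in order to punish a known deviation: if an admissible $\theta$ is not almost everywhere equal to $\theta^*$, then $\beta(\theta,\phi_{t,\eta})<v$ for some two-point test.

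\subsection{Attacks of infinite energy}
The third item above is not vacuous. The attack $\theta(t)=\frac{\bar\theta}{2}\sqrt{T/t}$, $t>0$, is admissible but not square integrable, so the likelihood ratio used in \cite{tanaka} is not defined for it. Subsection~\ref{sec:unique} covers it like any other attack.

Such attacks also show the exact sense in which the test is unique.
By the Cameron--Martin theorem \cite[Theorem 1.38]{morters}, $P_\theta$ and $P_0$ are equivalent if $\theta\in L^2[0,T]$ and mutually singular otherwise.
In the first case, the equality $\phi'=\phi^*$ of Theorem~\ref{thm:main} holds $P_\theta$-almost surely as well.
In the second case it can fail.
Choose a Borel set $N$ with $P_0(N)=0$ and $P_\theta(N)=1$, and put $\phi'=\max\{\phi^*,\mathds{1}_N\}$.
Then $\alpha(\phi')=\epsilon$, $\beta(\theta^*,\phi')=v$ and $\phi'\geq\phi^*$, so $(\theta^*,\phi')$ is a saddle point. Yet $P_\theta\{\phi'\neq\phi^*\}=\beta(\theta,\phi^*)>0$.

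\section{Future work}
The factor $t/T$ in \eqref{eq:derivative} is the covariance of $w(t)$ and $w(T)$ divided by the variance of $w(T)$. This suggests applying two-point tests to linear systems with other Gaussian disturbances.
Feedback attacks call for a different idea. Under them the statistic $x(T)+\eta x(t)$ need not be normal, and $(\theta^*,\phi^*)$ need not be a saddle point \cite[Section V-A]{tanaka}. We do not address that game here.

\end{document}
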